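\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfv}{\mathbf{v}}

\title{The Lyapunov Spectrum of an Isotropic White Noise\\
from a $2\times2$ Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the result of Gamba and Kolokolov that the
finite-time Lyapunov exponents of a traceless isotropic Gaussian matrix
white noise, defined by the growth of volumes, are exactly Gaussian.
Once the time-ordered exponential is defined, the proof needs only
Gram--Schmidt orthogonalization, Taylor's formula and the length of the
vector $(\cosh x,\sinh x)$. It gives the joint law of all the exponents at
all times, for real or complex noise with a rotational part of any strength.
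\end{abstract}

\section{Introduction}

This work contains an elementary derivation of the statistics of the
Lyapunov spectrum of $\dot P_t=XP_t$, where $X$ is a traceless isotropic
Gaussian white noise with values in the $N\times N$ matrices.
Gamba and Kolokolov~\cite{gk} found by functional integration that the
exponents $\lambda_k$ defined by the growth of volumes are jointly Gaussian
at every finite time $T$. Their means are $D(N-2k+1)$ and their covariances
are $2D(\delta_{jk}-1/N)/T$, where $D$ is the strength of the strain.

The case of a line element goes back to Kraichnan~\cite{kr}.
The equally spaced spectrum was obtained with It\^o calculus by
Le~Jan~\cite{lj} and by Baxendale and Harris~\cite{bh}; for a recent
occurrence of the log-normal law of the volumes see ref.~\cite{adg}.
The Gaussian law can also be read from the Laplacian of a symmetric space in
Iwasawa coordinates~\cite{hel,bou}, or from a functional Jacobian in the
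same coordinates~\cite{isz}. The most elementary earlier method we know,
and the closest to ours, is that of Newman~\cite{cn,new}, applied to complex
noise by Forrester~\cite[sect.~3]{for}. It uses isotropy to reduce the
problem to one time step, and finds the means by expanding the logarithm
of a Gram determinant to second order in the noise matrix.

We keep Newman's reduction and dispense with the matrix expansion.
To the order that matters, the characteristic function of one step can be
computed with \emph{one component of the noise switched on at a time}.
A single component generates a rotation, a diagonal matrix or a $2\times2$
hyperbolic rotation, and the exponents of these are visible by inspection.
The Gaussian form, the means and the covariances then come out together.

Two noises occur in ref.~\cite{gk}: a real one, which is the physical
model, and a hermitian one, which replaces it through an analytic
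continuation. Sects.~2 and~3 treat both at once. The law quoted above is
that of the real model. For hermitian noise and hermitian volumes the means
are twice as large. For hermitian noise and the volumes of ref.~\cite{gk},
formed without complex conjugation, the exponents are no longer real, so
that the quoted law cannot be their probability density. It still gives
all the polynomial moments of the squared volumes. These last two facts
are proved in the Appendix, which the main proof does not use.

\section{Averages of isotropic products}

Let $N\ge2$. Our matrices are real ($\beta=1$) or complex ($\beta=2$);
in the real case ``unitary'' means orthogonal. Write $X=S+A$, with
$S=S^\dagger$ and $A=-A^\dagger$ both traceless, and take the weight
\begin{equation}\label{weight}
\exp\left(-\frac1{4D}\int\tr S^2\,dt-\frac1{4D_r}\int\tr AA^\dagger\,dt\right),
\qquad D>0,\quad D_r\ge0,
\end{equation}
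where $D_r=0$ means $A=0$. The real model of ref.~\cite{gk} is the case
$\beta=1$, and the hermitian one is $\beta=2$, $D_r=0$.

The meaning of~\eqref{weight} is that
\[
W(t)=\int_0^tX(s)\,ds=\sum_a w_a(t)E_a
\]
with independent standard real Brownian motions $w_a$. The list $(E_a)$
consists of an orthogonal basis of the traceless self-adjoint matrices, of
squared norm $2D$, and (if $D_r>0$) an orthogonal basis of the traceless
skew-adjoint matrices, of squared norm $2D_r$. The scalar product is
$\operatorname{Re}\tr EF^\dagger$. The law of $W$ does not depend on
the choice of these bases. In particular it is \emph{isotropic}:
$Q^\dagger WQ$ has the law of $W$ for every fixed unitary $Q$.

The time-ordered exponential is defined by
\begin{equation}\label{product}
P_T=\lim_{M\to\infty}g_M\cdots g_1,\qquad
g_m=e^{W(mh)-W((m-1)h)},\qquad h=T/M.
\end{equation}
We take as known only this construction, which works for any finite list of
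matrices $E_a$~\cite{mck,hdl}. Namely, the limit along powers of two exists
in probability and is the continuous, invertible solution of
$\dot P_t=XP_t$, $P_0=\one$, in the midpoint (Stratonovich) convention, the
one used in ref.~\cite{gk}. For $s<t$ the matrix $P_tP_s^{-1}$ is
independent of $(P_r)_{r\le s}$ and has the law of $P_{t-s}$.

By Gram--Schmidt orthogonalization, an invertible matrix $B$ is uniquely a
product $QR$, with $Q$ unitary and $R$ upper triangular with positive
diagonal, and the factors depend smoothly on $B$. Fix
$z\in\mathbb R^N$ and put
\[
\ell(B)=(\log R_{11},\dots,\log R_{NN}),\qquad \chi(B)=e^{iz\cdot\ell(B)}.
\]
We compute the average of $\chi(P_TB)$ in two steps. Let $g$ denote any
one of the independent, identically distributed factors in~\eqref{product}.

The first step is Newman's reduction. Since $gB=Q\,(Q^\dagger gQ)\,R$, and
the diagonals of upper triangular matrices multiply, we have
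$\ell(gB)=\ell(Q^\dagger gQ)+\ell(B)$. For fixed $B$, isotropy therefore
gives $\la\chi(gB)\ra=\la\chi(g)\ra\chi(B)$. Averaging over
$g_M,\dots,g_1$ in turn, we get
\begin{equation}\label{factor}
\la\chi(g_M\cdots g_1B)\ra=\la\chi(g)\ra^M\chi(B).
\end{equation}

The second step separates the components of the noise. The function
$F(y)=\chi(\exp\sum_ay_aE_a)$ is smooth and has modulus one. It thus
differs from its second-order Taylor polynomial at $0$ by at most $C|y|^3$
for \emph{all} $y$: for $|y|\le1$ by Taylor's formula, and for $|y|>1$
because $F$ is bounded. Now $\la\chi(g)\ra$ is the average of $F$ over a
Gaussian vector with $\la y_a\ra=0$ and $\la y_ay_b\ra=h\delta_{ab}$.
The linear and the mixed terms average to zero, leaving
\begin{equation}\label{step}
\la\chi(g)\ra=1+h\sum_a\psi_a+O(h^{3/2}),\qquad
\psi_a=\text{coefficient of $s^2$ in }\chi(e^{sE_a}).
\end{equation}
Insert this in~\eqref{factor} and let $M\to\infty$. As $\chi$ is bounded
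and continuous,
\begin{equation}\label{average}
\la\chi(P_TB)\ra=e^{T\psi}\chi(B),\qquad \psi=\sum_a\psi_a .
\end{equation}

\section{The law of the Lyapunov spectrum}

Let $\bfv_1,\dots,\bfv_N$ be any fixed orthonormal basis, and let $V$ be
the matrix with these columns. As in ref.~\cite{gk}, the exponents at time
$T$ are given by
\begin{equation}\label{exponents}
\lambda_1+\dots+\lambda_k
=\frac1T\log\operatorname{Vol}(P_T\bfv_1,\dots,P_T\bfv_k),
\qquad k=1,\dots,N.
\end{equation}
Here the volume is the square root of the Gram determinant, for the
euclidean or the hermitian scalar product. The first $k$ columns of $QR$
span the volume $R_{11}\cdots R_{kk}$. Hence $T\lambda=\ell(P_TV)$, while
$\ell(V)=0$.

It remains to find the numbers $\psi_a$. Let $e_{jk}$ be the matrix units
and $\bfe_k$ the coordinate vectors. Let
$H=\{u\in\mathbb R^N:\sum_k u_k=0\}$, and let $z_H$ be the orthogonal
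projection of $z$ on $H$. We may choose the $E_a$ to be of the following
three kinds.

\medskip\noindent
\emph{Rotations:} $E$ is skew-adjoint. Then $e^{sE}$ is unitary, so
$\ell(e^{sE})=0$. These contribute nothing to $\psi$.

\medskip\noindent
\emph{Diagonal strains:} $E=\operatorname{diag}(u)$, where $u$ runs over an
orthogonal basis of $H$ with $|u|^2=2D$. Then $\ell(e^{sE})=su$.
Together these contribute $-\frac12\sum_u(z\cdot u)^2=-D|z_H|^2$.

\medskip\noindent
\emph{Off-diagonal strains:} $E=\sqrt D\,(\omega e_{jk}+\bar\omega e_{kj})$
with $j<k$, where $\omega=1$ if $\beta=1$ and $\omega\in\{1,i\}$ if
$\beta=2$. Then $e^{sE}$ acts in the $(j,k)$ plane as
\[
\begin{pmatrix}\cosh x&\omega\sinh x\\ \bar\omega\sinh x&\cosh x\end{pmatrix},
\qquad x=s\sqrt D,
\]
and fixes the other coordinate vectors. The first column of this block has
length $\sqrt{\cosh2x}$ and the determinant is $1$. So
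$R_{jj}=1/R_{kk}=\sqrt{\cosh2x}$, the other diagonal entries of $R$ are $1$,
and
\begin{equation}\label{cosh}
\ell(e^{sE})=\tfrac12\log(\cosh2x)\,(\bfe_j-\bfe_k)
=Ds^2(\bfe_j-\bfe_k)+O(s^4).
\end{equation}
Each such $E$ contributes $iD(z_j-z_k)$.

\medskip
An index $k$ is the smaller member of $N-k$ pairs and the larger member of
$k-1$ pairs. Adding up, we find
\begin{equation}\label{psi}
\psi=iz\cdot\bar\lambda-D|z_H|^2,\qquad
\bar\lambda_k=\beta D(N-2k+1).
\end{equation}
Thus~\eqref{average} is a Gaussian characteristic function. To treat
several times, condition on the evolution up to $s<t$ and
apply~\eqref{average} to $P_tP_s^{-1}$ with $B=P_sV$:
\[
\la e^{iz\cdot[\ell(P_tV)-\ell(P_sV)]}\;\middle|\;(P_r)_{r\le s}\ra
=e^{(t-s)(iz\cdot\bar\lambda-D|z_H|^2)}.
\]
The increments of the continuous process $\ell(P_tV)$ are therefore
Gaussian and independent of the past. Since
$|z_H|^2=\sum_{j,k}(\delta_{jk}-1/N)z_jz_k$, we have proved the following.

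\medskip\noindent
\textbf{Theorem.} {\itshape
For the noise~\eqref{weight}, with $\beta=1$ or $2$ and any $D_r\ge0$, the
process $t\lambda(t)=\ell(P_tV)$ is a Brownian motion in $H$ started at $0$,
with drift $\bar\lambda_k=\beta D(N-2k+1)$ and covariance
$2D(\delta_{jk}-1/N)$ per unit time. In particular, for every $T>0$ the
exponents~\eqref{exponents} have the joint density
\begin{equation}\label{joint}
p_\beta(\lambda;T)=\left(\frac T{4\pi D}\right)^{(N-1)/2}
\exp\left(-\frac T{4D}\sum_{k=1}^N(\lambda_k-\bar\lambda_k)^2\right)
\end{equation}
with respect to the euclidean measure on $H$, and $\lambda_k$ has the density
\begin{equation}\label{marginal}
\frac12\sqrt{\frac{NT}{\pi D(N-1)}}\,
\exp\left(-\frac{NT}{4D(N-1)}(\lambda_k-\bar\lambda_k)^2\right).
\end{equation}}

For $\beta=1$, \eqref{marginal} is the final formula of
ref.~\cite[sect.~3]{gk}. The functional weight that precedes it there,
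\[
\exp\left(-\frac N{4D(N-1)}\int_0^T(\rho_k-\bar\lambda_k)^2\,dt\right),
\]
is the white noise notation for the law of the $k$-th component of this
Brownian motion, with $\rho_k$ as its derivative.

\section{Conclusions}

The proof accounts separately for each feature of the spectrum. Rotations
have no effect, and the fluctuations come from the diagonal strains.
By~\eqref{cosh}, each off-diagonal strain moves an amount $D$ of growth
rate from the later to the earlier of its two indices, which explains the
equal spacing.

Let us compare this with the earlier routes. Newman's computation of the
means expands a Gram determinant in non-commuting matrices and averages the
resulting traces. To reach the finite-time law from there, one must also
compute the covariances, bound the remainder of an unbounded function, and
apply a central limit theorem for triangular arrays. The route through
stochastic calculus needs It\^o's formula for the same determinants, their
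brackets, and L\'evy's characterization of Brownian motion. Here these
steps are replaced by~\eqref{step} and~\eqref{cosh}. No determinant is
differentiated, and two different components of the noise are never
multiplied together.

The individual ingredients are classical. Eq.~\eqref{factor} is the
argument of refs.~\cite{cn,new}, and the passage from~\eqref{step}
to~\eqref{average} follows the textbook proof of the central limit theorem.
In the language of symmetric spaces~\cite{hel}, $\chi$ is one of
Harish-Chandra's exponential eigenfunctions, the $2\times2$ blocks belong
to the roots, and $\bar\lambda$ is proportional to the sum of the positive
roots. None of that theory was used. Our contribution is only the shortcut
of evaluating the one-step average on one-parameter groups, where
Gram--Schmidt orthogonalization is explicit.

Finally, the theorem concerns volumes. Finite-time exponents defined by the
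singular values of $P_T$ have a different, non-Gaussian law, for which see
refs.~\cite{nrw,is}.

\section*{Appendix}

We return to the hermitian formulation of ref.~\cite{gk}. Take the
$\bfv_j$ real, and let $G_k$ be the sum of the squares, without complex
conjugation, of the $k\times k$ minors of
$[P_T\bfv_1,\dots,P_T\bfv_k]$. For real noise the Cauchy--Binet formula
gives $G_k=e^{2T(\lambda_1+\dots+\lambda_k)}$. We show that for hermitian
noise ($\beta=2$, $D_r=0$) and every polynomial $f$,
\begin{equation}\label{holo}
\la f(G_1,\dots,G_N)\ra=\int_H
f\big(e^{2T\lambda_1},\dots,e^{2T(\lambda_1+\dots+\lambda_N)}\big)\,
p_1(\lambda;T)\,d\lambda .
\end{equation}
The idea, a continuation in $D_r$, is that of the Appendix of
ref.~\cite{gk}; we supply a justification.

For a matrix $E$, let $E^{(n)}$ be the sum of $n$ copies of $E$, each acting
on one factor of $(\mathbb C^N)^{\otimes n}$, so that
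$(e^E)^{\otimes n}=e^{E^{(n)}}$. For arbitrary complex matrices $E_a$ the
exponential series gives
\[
\la g^{\otimes n}\ra=\one+hL_n+O(h^2),\qquad
L_n=\frac12\sum_a\big(E_a^{(n)}\big)^2 .
\]
By independence, $\la(g_M\cdots g_1)^{\otimes n}\ra\to e^{TL_n}$.
The same fact for the block matrices $E_a\oplus\bar E_a$ shows that every
even absolute moment of the entries of $g_M\cdots g_1$ is bounded in $M$.
We may thus take the limit~\eqref{product} under the average, and
$\la P_T^{\otimes n}\ra=e^{TL_n}$.

Now start from the real noise with $D_r=D$, and multiply its antisymmetric
$E_a$ by $\gamma\in\mathbb C$. Each $L_n$ is a polynomial in $\gamma$, and
$f(G_1,\dots,G_N)$ is a polynomial in the entries of $P_T$. Its average is
therefore an entire function of $\gamma$. For real $\gamma$ we have the
real noise with $D_r=\gamma^2D$, so by the theorem this function equals the
right-hand side of~\eqref{holo}. It has the same value at $\gamma=i$.
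There the $E_a$ form an orthogonal basis of the traceless hermitian
matrices, of squared norm $2D$. This proves~\eqref{holo}.

Eq.~\eqref{holo} cannot be strengthened to an equality of probability laws.
Indeed, take $\bfv_j=\bfe_j$, write $P=P_T$, and suppose that
$G_1=\sum_jP_{j1}^2$ is almost surely real for the hermitian noise.
Conjugation by a diagonal unitary matrix preserves the law of $P$, and can
multiply $P_{21}^2$ by $-1$ or by $i$ while fixing the rest of the first
column. Then $2P_{21}^2$ and $(i-1)P_{21}^2$ are both real, so $P_{21}=0$
almost surely. Conjugating by permutation matrices, we see that $P$ is
almost surely diagonal and that all the $\ell_k(P)=\log|P_{kk}|$ have the
same law. This contradicts the theorem, by which their means are distinct.

\end{document}
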